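# Failure of the Fletcher–Reeves method with exact line search on convex functions without gradient Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oldest global convergence theorem for nonlinear conjugate gradient methods on general functions concerns the Fletcher–Reeves (FR) method with exact line search. It assumes a Lipschitz continuous gradient. We show that this assumption cannot be dropped even for convex functions, and we determine how far it can be weakened. For continuously differentiable functions with a bounded level set, and with exact line search throughout, we prove the following: (i) in every dimension $n\ge3$, the FR method can fail to minimize a strictly convex function whose gradient and inverse gradient are locally Hölder continuous with every exponent below one; (ii) for $n\ge 3$, the method converges on all convex functions with prescribed moduli of continuity for the gradient and its inverse if and only if one of the two moduli satisfies Osgood's condition $\int_0^1dt/\omega(t)=\infty$; (iii) an Osgood modulus for the gradient also suffices without convexity; (iv) for convex functions of two variables, a locally Hölder continuous gradient with any positive exponent suffices, so the dimension in (i) is the smallest possible.

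**Keywords** Conjugate gradient · Fletcher–Reeves method · Convex functions · Global convergence · Gradient Lipschitz continuity condition · Osgood condition

**Mathematics Subject Classifications (2010)** 90C25 · 90C26

## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{1.2}$$
The Fletcher–Reeves (FR) method [5] and the Polak–Ribière–Polyak (PRP) method [11, 12] take
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.3}$$
Under exact line search, the Dai–Yuan (DY) method [3] and the conjugate descent (CD) method [4] coincide with the FR method.

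Zoutendijk [17] and Powell [14] proved that the FR method with exact line search gives $\liminf\|g_k\|=0$ without convexity. Powell also showed that the PRP method does not have this property. Al-Baali [1] extended the FR theorem to the strong Wolfe line search, Gilbert and Nocedal [6] to all $|\beta_k|\le\beta_k^{FR}$, and Dai and Yuan [3] proved the corresponding theorem for their method under the weak Wolfe conditions. Each of these proofs uses a Lipschitz bound on $g$.

Yuan, Yang and Zhang [15] asked whether the global convergence of CG methods survives without that bound. They damp the three-term PRP direction of [16] and prove convergence under a Wolfe line search for continuously differentiable functions with a bounded level set. Li, Ni and Zhang [7] also remove the Lipschitz condition by modifying the method. These results leave open whether a classical method needs the condition, or whether only its proof does.

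The related counterexamples concern other phenomena. Bolte and Pauwels [2] construct smooth convex functions on which the iterates of steepest descent with exact line search do not converge, but the function values there still tend to the minimum. Lucambio Pérez and Prudente [9] show that the FR and DY methods can fail for smooth problems with two objectives under the standard Wolfe conditions. Liu et al. [8] show that the DFP method can fail under the strong Wolfe conditions when the Hessian is only Hölder continuous. We know of no earlier example in which the FR method with exact line search fails to minimize a differentiable convex function with bounded level sets.

This paper gives such an example and finds the exact boundary between convergence and failure. All results assume exact line search and a bounded level set.

- The FR method converges if $g$ has an Osgood modulus of continuity. For convex $f$, it also converges if $g^{-1}$ has one (Theorem 1).
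- For $n\ge3$ and every modulus that is not Osgood, the method fails on a strictly convex function for which both $g$ and $g^{-1}$ have that modulus (Theorem 2). The line minimizer is unique at every step, so the failure does not depend on a choice of step size.
- For $n=2$, the method converges on every convex function with a locally Hölder continuous gradient (Theorem 3).

Section 2 states the algorithm and explains the mechanism of failure. Section 3 proves convergence. Section 4 constructs the counterexample, and Section 5 treats functions of two variables.

## 2 Motivation and algorithm

Let $\bar\alpha_k$ be the first positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$. We call $\alpha_k>0$ *exact* if
$$g(x_k+\alpha_kd_k)^Td_k=0,\qquad f(x_k+\alpha_kd_k)\le f(x_k+\bar\alpha_kd_k).\tag{2.1}$$
This covers the first stationary point and every global minimizer on the ray.

**Algorithm 1: The FR method with exact line search**

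- Step 0: Choose $x_0\in\mathbb R^n$ and set $k=0$.
- Step 1: Stop if $g_k=0$.
- Step 2: Compute $d_k$ from (1.2) with $\beta_k=\beta_k^{FR}$.
- Step 3: Find $\alpha_k$ satisfying (2.1) and set $x_{k+1}=x_k+\alpha_kd_k$.
- Step 4: Increase $k$ by one and return to Step 1.

We say that Algorithm 1 *converges* if it stops or $\liminf\|g_k\|=0$.

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$. We say that $g$, respectively $g^{-1}$, *has modulus* $\omega$ if on each bounded set there is a constant $C$ such that
$$\|g(x)-g(y)\|\le C\omega(\|x-y\|),\qquad\text{respectively}\qquad \|x-y\|\le C\omega(\|g(x)-g(y)\|).\tag{2.2}$$
The modulus is *Osgood* if $\int_0^1dt/\omega(t)=\infty$. This is the uniqueness condition for ordinary differential equations from [10]. Computing the area of $\{(t,\varphi):t>0,\ \varphi>1,\ \varphi\omega(t)<1\}$ in two ways shows that it is equivalent to
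$$\int_1^\infty\omega^{-1}(1/\varphi)\,d\varphi=\infty.\tag{2.3}$$
Moduli equal to $t$ or $t\log(1/t)$ near zero are Osgood. Those equal to $t\log^2(1/t)$ or $t^\mu$, with $0<\mu<1$, are not.

The mechanism of failure is as follows. If the gradients stay away from zero, the FR direction turns by an angle of order $k^{-1/2}$ at step $k$. A Lipschitz gradient then forces a decrease of order at least $1/k$, and the classical theorem follows because the harmonic series diverges. We will flatten a quadratic function inside a small ball around each step, so that the decreases become summable. Convexity is preserved if the balls are disjoint. The iterates wind around a circle, and a third dimension keeps the balls of different windings apart.

## 3 The global convergence of Algorithm 1

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Put
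$$u_k=\frac{d_k}{\|g_k\|^2},\quad r_k=\|u_k\|,\quad h_k=\frac1{\|g_k\|},\quad s_k=x_{k+1}-x_k,\quad \Delta_k=f_k-f_{k+1},$$
and $u_{-1}=0$. The following identities are classical [14, 17].

**Lemma 1** *Algorithm 1 satisfies*
$$u_k=u_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad g_k^Tu_{k-1}=0,\qquad g_k^Tu_k=-1,\qquad r_k^2=\sum_{j=0}^kh_j^2.\tag{3.1}$$

*Proof* The first identity is (1.2) divided by $\|g_k\|^2$, and the second is (2.1). The other two follow from them. □

**Assumption I** The function $f$ is continuously differentiable and the level set $S=\{x\mid f(x)\le f(x_0)\}$ is bounded.

*Remark 3.1* Let Assumption I hold.

(1) Exact steps exist and $\sum\Delta_k<\infty$. If Algorithm 1 does not converge, then $h_k\asymp1$ and $r_k\asymp\sqrt{k+1}$.

(2) If $f$ is convex, then $\liminf\|g_k\|=0$ implies $f_k\to\min f$, which in turn implies $g_k\to0$.

(3) If $f$ is convex, then $g_{k+1}-g_k\to0$ for every descent method with exact steps. Indeed, let $(x,x')$ be a limit point of $(x_k,x_{k+1})$. Then $f(x)=f(x')$ and $g(x')^T(x-x')=0$. So $x$, like $x'$, minimizes $y\mapsto f(y)-g(x')^Ty$, and hence $g(x)=g(x')$.

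**Lemma 2** *Let Assumption I hold.*

*(i) If $g$ has modulus $\omega$, then $\Delta_k\ge\omega^{-1}(c/r_k)/(2r_k)$.*

*(ii) If $f$ is convex and $g^{-1}$ has modulus $\omega$, then $\Delta_k\ge\frac12\|s_k\|\,\omega^{-1}(c\|s_k\|)$.*

*Proof* (i) Up to its first stationary point, the function $t\mapsto f(x_k+tu_k/r_k)$ has derivative at most $-1/r_k+C\omega(t)$. This is at most $-1/(2r_k)$ for $t\le\omega^{-1}(1/(2Cr_k))$. Now use (2.1).

(ii) The map $g$ is continuous and injective, hence open. So the image of a bounded open neighborhood $U$ of $S$ contains a uniform neighborhood of $g(S)$. Put $t=\omega^{-1}(c\|s_k\|)$ and $v=-ts_k/\|s_k\|$. If $c$ is small, there is $\bar x\in U$ with $g(\bar x)=g_{k+1}+v$. Convexity gives
$$f_k\ge f(\bar x)+(g_{k+1}+v)^T(x_k-\bar x),\qquad f(\bar x)\ge f_{k+1}+g_{k+1}^T(\bar x-x_{k+1}).$$
Adding these and using $g_{k+1}^Ts_k=0$, we obtain
$$\Delta_k\ge v^T(x_k-\bar x)\ge t\|s_k\|-Ct\omega(t)=(1-Cc)\,t\|s_k\|.$$
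Take $c\le1/(2C)$. □

**Theorem 1** *Let Assumption I hold and let $\omega$ be an Osgood modulus. Algorithm 1 converges if either*

*(i) $g$ has modulus $\omega$, or*

*(ii) $f$ is convex and $g^{-1}$ has modulus $\omega$.*

*Proof* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. It suffices to prove, for large $K$, that
$$\sum_{K\le k<2K}\Delta_k\ge c\sqrt K\,\omega^{-1}(c/\sqrt K).\tag{3.2}$$
Summing over $K=2^j$ and using (2.3) then gives $\sum\Delta_k=\infty$, a contradiction.

In case (i), inequality (3.2) follows from Lemma 2(i) and $r_k\asymp\sqrt K$.

In case (ii), choose $\delta>0$ such that $\|g(x)-g(y)\|\le\varepsilon/2$ for $x,y\in S$ with $\|x-y\|\le\delta$. Suppose that $K\le k<k+N\le2K$ and that the steps $s_k,\dots,s_{k+N-1}$ have total length at most $\delta$. Then $g_k^Tg_j\ge\varepsilon^2/2$ for $k<j\le k+N$, and (3.1) gives
$$cN\le g_k^T(u_k-u_{k+N})\le C\sqrt K.$$
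So, for a suitable $C'$, any $\lceil C'\sqrt K\rceil$ consecutive steps in this range have total length greater than $\delta$. Hence $\sum_{K\le k<2K}\|s_k\|\ge c_1\sqrt K$ for some $c_1>0$. Steps shorter than $c_1/(2\sqrt K)$ contribute at most $c_1\sqrt K/2$ to this sum. Applying Lemma 2(ii) to the other steps proves (3.2). □

*Remark 3.2* Part (i) is the argument of [14, 17] with a general modulus. The use of blocks of consecutive steps in part (ii) is in the spirit of [6]. Part (ii) covers every continuously differentiable strongly convex function.

## 4 The counterexample and its proof

**Theorem 2** *Let $n\ge3$ and let $\omega$ be a modulus that is not Osgood. There are a coercive, strictly convex, continuously differentiable function $f:\mathbb R^n\to\mathbb R$ and a point $x_0$ such that both $g$ and $g^{-1}$ have modulus $\omega$, and the unique sequence generated by Algorithm 1 satisfies*
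$$\inf_k\|g_k\|>0,\qquad\lim_{k\to\infty}f_k>\min f.$$
*The accumulation points of this sequence form a circle.*

The proof occupies the rest of the section.

### 4.1 From a polygon to a convex function

Let $X_0,X_1,\dots$ be a polygon with unit edge directions $E_k=(X_{k+1}-X_k)/\|X_{k+1}-X_k\|$. Suppose that for $k\ge1$ the angle $\vartheta_k$ between $E_{k-1}$ and $E_k$ lies in $(0,\pi/2)$. Let $R_k>0$ satisfy $R_{k-1}=R_k\cos\vartheta_k$ for $k\ge 1$. With $\vartheta_0=\pi/2$ and $E_{-1}=0$, define
$$N_k=\cos\vartheta_k\,E_{k-1}-E_k,\qquad G_k=\frac{N_k}{R_k\|N_k\|^2}.\tag{4.1}$$
Note that $\|N_k\|=\sin\vartheta_k$.

**Lemma 3** *If $f$ is strictly convex and differentiable, and $g(X_k)=G_k$ for all $k$, then Algorithm 1 started at $X_0$ generates $x_k=X_k$.*

*Proof* Put $U_k=R_kE_k$ and $U_{-1}=0$. Then $U_{k-1}-U_k=R_kN_k=G_k/\|G_k\|^2$, which is the recursion (3.1). So if $x_j=X_j$ for $j\le k$, then $u_k=U_k$, and $X_{k+1}$ lies on the search ray. Since $G_{k+1}^TE_k=0$, it is the unique stationary point of $f$ on that ray. □

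Let $Q=\operatorname{diag}(1,1,2,1,\dots,1)$ and $|x|_Q^2=x^TQx$. All balls in this section are closed balls for $|\cdot|_Q$.

**Lemma 4** *Let $X_k,Y_k\in\mathbb R^n$, $a_k\in(0,\frac14]$ and $0<t_k\to0$. Suppose that the balls with centers $Y_k$ and radii $(1+4a_k)|X_k-Y_k|_Q$ are pairwise disjoint, and that*
$$|X_k-Y_k|_Q\le C\omega(t_k),\qquad a_k\ge\frac{t_k}{4\omega(t_k)}.\tag{4.2}$$
*Then there is a coercive, strictly convex, continuously differentiable $f$ such that $g(X_k)=QY_k$ for all $k$, and both $g$ and $g^{-1}$ have modulus $\omega$.*

*Proof* Put $O_k=(Y_k-a_kX_k)/(1-a_k)$ and $q_k=|X_k-O_k|_Q$, so that $Y_k-O_k=a_k(X_k-O_k)$. Let $D_k$ be the ball with center $O_k$ and radius $(1+a_k)q_k$. Since $(1+2a_k)/(1-a_k)\le1+4a_k$, it lies in the $k$th ball of the hypothesis. So the $D_k$ are disjoint. Define
$$\gamma_k(t)=\begin{cases}a_kt,&0\le t\le q_k,\\ a_kq_k+(t-q_k)/a_k,&q_k\le t\le(1+a_k)q_k,\\ t,&t\ge(1+a_k)q_k,\end{cases}$$
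and
$$f(x)=\tfrac12|x|_Q^2+\sum_{k}\int_{|x-O_k|_Q}^\infty\big(t-\gamma_k(t)\big)\,dt.$$

The $k$th summand is nonnegative, continuously differentiable and supported in $D_k$. Its $C^1$ norm tends to zero. Thus the series converges in $C^1$, and $f$ is coercive.

The quadratic plus the $k$th summand equals an affine function plus an increasing convex function of $|x-O_k|_Q$, so it is convex. Each partial sum agrees locally with such a function or with the quadratic. Hence each partial sum is convex, and so is $f$.

The map $T=Q^{-1}g$ is the identity outside the interiors of the balls. On $D_k$ it fixes $O_k$ and is otherwise given by
$$T(x)=O_k+\gamma_k(|x-O_k|_Q)\frac{x-O_k}{|x-O_k|_Q}.$$
Thus $T(X_k)=Y_k$, and $T$ maps each $D_k$ bijectively onto itself. So $g$ is injective, and $f$ is strictly convex.

On $D_k$, the radial and tangential stretch factors of $T$ lie in $[a_k,1/a_k]$. For $x,y\in D_k$ with $|x-y|_Q=t$, condition (4.2) and the concavity of $\omega$ give
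$$|T^{\pm1}(x)-T^{\pm1}(y)|_Q\le C\omega(t_k)\min\{t/t_k,1\}\le C\omega(t).$$
For any other pair $x,y$, split the segment $[x,y]$ where it leaves the ball containing $x$ and where it enters the ball containing $y$, if there are such balls. The splitting points are fixed by $T$, so we get the bound $t+2C\omega(t)$. Since $t\le C\omega(t)$ on bounded intervals, (2.2) follows. □

It remains to find a polygon for which Lemma 4 applies with $Y_k=Q^{-1}G_k$ and $\inf\|G_k\|>0$. We build it in $\mathbb R^3=\mathbb C\times\mathbb R$ and set any further coordinates to zero.

### 4.2 A planar spiral

For $\varphi\ge2$, define
$$b(\varphi)=\varphi^{-1/24}+\int_{\varphi-1}^{\varphi}t\,\omega^{-1}(1/t)\,dt.$$
The integrand is nonincreasing because $\omega^{-1}$ is convex. So $b$ is nonincreasing and Lipschitz continuous. Since (2.3) fails,
$$b(\varphi)\ge\max\{\varphi^{-1/24},\ \varphi\,\omega^{-1}(1/\varphi)\},\qquad\int_2^\infty\frac{b(\varphi)}\varphi\,d\varphi<\infty,\qquad b(\varphi)\to0.\tag{4.3}$$

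Let $L$ be a sufficiently large number; in particular $b(L)\le\frac14$. Through the end of Lemma 7, all constants, including those in $O(\cdot)$, are independent of $L$ and of the indices. Set
$$Z=[L,3L]\cup\big\{\varphi\ge L:\ \cos\big(\sqrt2(\varphi+\pi l)\big)=0\text{ for some integer }l\text{ with }|l|\le2\varphi^{1/12}\big\}.$$
The second set contains the angles at which nearby windings will cross. With $\chi(t)=\min\{1,\max\{0,t-1\}\}$, define
$$\tau(\varphi)=\begin{cases}1/16,&0\le\varphi<L,\\ \big(\frac12-b(\varphi)\big)\,\chi\big(\varphi^{1/6}\operatorname{dist}(\varphi,Z)\big),&\varphi\ge L.\end{cases}$$
On $[L,\infty)$ this function is locally Lipschitz, with $|\tau'(\varphi)|\le C\varphi^{1/6}$ almost everywhere.

Start from $\varphi_0=0$, $\theta_0=\pi/2$ and $p_0>0$. Put $\tau_k=\tau(\varphi_k)$ and
$$\varphi_{k+1}=\varphi_k+\theta_k,\quad \cot\theta_{k+1}=\cot\theta_k+\tau_k\sin\theta_k,\quad p_{k+1}=p_k(\cos\theta_k+\tau_k\sin^2\theta_k),\tag{4.4}$$
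with $\theta_{k+1}\in(0,\pi/2)$. The angles $\theta_k$ are nonincreasing. The radii $p_k$ are positive and decreasing, since
$$1-\frac{p_{k+1}}{p_k}=(1-\cos\theta_k)\big(1-2\tau_k+\tau_k(1-\cos\theta_k)\big).\tag{4.5}$$
Also $\cot\theta_k\le\varphi_k/2$. Hence $\theta_k\ge c/(1+\varphi_k)$ and $\varphi_k\to\infty$. Let $k_0$ be the first index with $\varphi_{k_0}\ge L$, and choose $p_0$ so that $p_{k_0}=1$.

**Lemma 5** *For $k\ge k_0$ we have $\theta_k\asymp1/\varphi_k$ and $c\le p_k\le1$.*

*Proof* From $\sin\theta\ge2\theta/\pi$ we get $\cot\theta_{k_0}\ge L/32$. So $\theta_k\le32/L$ for $k\ge k_0$. We show by induction on $T=4L,8L,16L,\dots$ that $\theta_k\le128/T$ whenever $\varphi_k\ge T$. The case $T=4L$ has just been proved.

Consider the indices with $\varphi_k\in[T,2T)$. Their angles $\theta_k$ sum to $T+O(1)$. Call such an index exceptional if $\operatorname{dist}(\varphi_k,Z)<2T^{-1/6}$. The set $Z\cap[T-1,2T+1]$ has $O(T^{13/12})$ points. So the exceptional angles sum to at most
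$$CT^{13/12}\big(4T^{-1/6}+128/T\big)\le CT^{11/12}.$$
The other indices have $\tau_k=\frac12-b(\varphi_k)\ge\frac14$. For large $L$, it follows that $\cot\theta_k$ increases by at least $T/8$ over this block. This completes the induction and proves $\theta_k\asymp1/\varphi_k$.

The sum of the quantities (4.5) over $\varphi_k\in[L,4L)$ is $O(1)$. Over $\varphi_k\in[T,2T)$ it is $O(T^{-1/12}+b(T))$. By (4.3), the total is bounded independently of $L$. Each term is at most $\frac12$, so $p_k\ge c$. □

Define the planar vertices by
$$\rho_k=\tau_kp_k\sin\theta_k,\qquad \xi_k=(p_k+i\rho_k)e^{i\varphi_k}.$$
By (4.4), the real part of $\xi_ke^{-i\varphi_{k+1}}$ is $p_{k+1}$. Therefore
$$\xi_{k+1}-\xi_k=\ell_k\,ie^{i\varphi_{k+1}},\qquad \ell_k=p_k\sin\theta_k\,(1-\tau_k\cos\theta_k)+\rho_{k+1}>0.\tag{4.6}$$
The recursion (4.4) also gives
$$\frac1{p_k\sin\theta_k}=\frac{\cos\theta_{k+1}}{p_{k+1}\sin\theta_{k+1}}.\tag{4.7}$$
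Where $\tau=0$, this is the constant-angle spiral of the FR method on a round quadratic, observed by Powell [13]. Where $\tau$ is close to $\frac12$, each step ends about twice as far along the ray as the minimizer of that quadratic.

### 4.3 Lifting the spiral

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Put
$$z(\varphi)=\chi_0(\varphi/L)\,\varphi^{-2/3}\sin(\sqrt2\,\varphi),\qquad \psi_k=\varphi_k+\tau_k\theta_k,\qquad X_k=\big(\xi_k,z(\psi_k)\big),$$
with $z(0)=0$. The function $z$ and its first three derivatives are $O(\varphi^{-2/3})$, and $z''=-2z+O(\varphi^{-5/3})$. Also put
$$\bar\varphi_k=\max\{\varphi_k,L\},\qquad\varepsilon_k=\bar\varphi_k^{-4/3},\qquad W_k=\big(p_ke^{i\varphi_k},z(\varphi_k)\big).$$

**Lemma 6** *The polygon $(X_k)$ has $\vartheta_k\in(0,\pi/2)$ for $k\ge1$. The numbers $R_k$ can be chosen so that $Y_k=Q^{-1}G_k$ satisfies*
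$$Y_k=W_k+O(p_k\varepsilon_k),\qquad |X_k-Y_k|_Q=\rho_k+O(p_k\varepsilon_k).\tag{4.8}$$

*Proof* We first show that
$$N_k=\sin\theta_k\Big[\big(e^{i\varphi_k},\,2z(\varphi_k)/p_k\big)+O(\varepsilon_k)\Big].\tag{4.9}$$
If $\varphi_k\le3L/2$, the edges at $X_k$ lie in the plane. Then $\vartheta_k=\theta_k$, and (4.6) gives (4.9) with no error term.

Now let $\varphi=\varphi_k>3L/2$. The vector $E_k$ is the normalization of
$$\tilde E_k=(ie^{i\varphi_{k+1}},\sigma_k),\qquad\sigma_k=\frac{z(\psi_{k+1})-z(\psi_k)}{\ell_k}.$$
By (4.4) and Lemma 5, the ratios $\theta_{k\pm1}/\theta_k$ and $p_{k\pm1}/p_k$ are $1+O(\varphi^{-2})$. Also $\tau_{k+1}-\tau_{k-1}=O(\varphi^{-5/6})$. Hence, for $m=k-1,k$,
$$\ell_m=p_k(\psi_{m+1}-\psi_m)\big(1+O(\varphi^{-2})\big),\qquad \psi_{k+1}-\psi_{k-1}=2\theta_k\big(1+O(\varphi^{-5/6})\big).$$
Thus $\sigma_{k-1}$ and $\sigma_k$ are $O(\varphi^{-2/3})$. By the mean value theorem for second divided differences, there is $\psi^*\in[\psi_{k-1},\psi_{k+1}]$ such that
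$$\sigma_k-\sigma_{k-1}=\frac{\psi_{k+1}-\psi_{k-1}}{2p_k}z''(\psi^*)+O(\varphi^{-8/3})=-\theta_k\Big[\frac{2z(\varphi_k)}{p_k}+O(\varphi^{-3/2})\Big].$$
It follows that
$$\cos\theta_k\,\tilde E_{k-1}-\tilde E_k=\sin\theta_k\,(e^{i\varphi_k},\eta_k),\qquad\eta_k=\frac{2z(\varphi_k)}{p_k}+O(\varphi^{-3/2}).$$

Let $P$ be the Euclidean projection onto the orthogonal complement of $E_{k-1}$. Then
$$N_k=-PE_k=\frac{\sin\theta_k}{\|\tilde E_k\|}\,P(e^{i\varphi_k},\eta_k).$$
Here $\|\tilde E_k\|=1+O(\varepsilon_k)$. The inner product of $(e^{i\varphi_k},\eta_k)$ with $\tilde E_{k-1}$ is $\eta_k\sigma_{k-1}=O(\varepsilon_k)$. This proves (4.9).

Taking norms gives $\sin\vartheta_k=(1+O(\varepsilon_k))\sin\theta_k$. Since $\tilde E_{k-1}^T\tilde E_k>0$, we have $\vartheta_k\in(0,\pi/2)$ and $\cos\vartheta_k/\cos\theta_k=1+O(\theta_k^2\varepsilon_k)$. Define
$$R_k=\frac1{p_k\sin\theta_k}\prod_{m>k}\frac{\cos\vartheta_m}{\cos\theta_m}.$$
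The factors with $\varphi_m\le3L/2$ equal one. The others are $1+O(\theta_m\varphi_m^{-7/3})$. Comparison with an integral shows that the product converges and equals $1+O(\varepsilon_k)$. By (4.7), $R_{k-1}=R_k\cos\vartheta_k$.

Now (4.1) and (4.9) give $G_k=QW_k+O(p_k\varepsilon_k)$. Finally, $X_k-W_k=(i\rho_ke^{i\varphi_k},0)+O(p_k\varepsilon_k)$. This proves (4.8). □

Put $b_k=b(\bar\varphi_k)$. By (4.8), the ball with center $Y_k$ and radius $(1+b_k)|X_k-Y_k|_Q$ lies in the ball $B_k$ with center $W_k$ and radius
$$\delta_k=(1+b_k)\rho_k+C_1p_k\varepsilon_k,$$
for a suitable constant $C_1$.

**Lemma 7** *For large $L$, the balls $B_k$ are pairwise disjoint.*

*Proof* We have $(1+b_k)\tau_k\le(1-b_k)/2$. Also $b_k\sin\theta_k\ge c\bar\varphi_k^{-25/24}$, which dominates $\varepsilon_k$ for large $L$. Therefore
$$\delta_k<\tfrac12p_k\sin\theta_k\quad\text{for all }k,\qquad \delta_k\le\tfrac18p_k\theta_k\quad\text{if }\varphi_k\le2L.\tag{4.10}$$
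In particular $\delta_k<p_k\sin(\theta_k/2)$. So the projection of $B_k$ to $\mathbb C$ lies in the open sector of half-angle $\theta_k/2$ around the direction $e^{i\varphi_k}$.

Suppose that $B_k$ meets $B_j$, where $k<j$. Since $\theta_j\le\theta_k\le\varphi_j-\varphi_k$, there is an integer $l\ge1$ such that
$$|\varphi_j-\varphi_k-2\pi l|<\theta_k.\tag{4.11}$$
Moreover,
$$p_k-p_j\le\delta_k+\delta_j,\qquad|z(\varphi_j)-z(\varphi_k)|\le\delta_k+\delta_j.\tag{4.12}$$

*Case (i): $\varphi_k\le2L$.* By (4.10) and (4.12), $p_k(1-\theta_k/8)\le p_j(1+\theta_k/2)$. Thus $\log(p_k/p_j)\le2\theta_k/3$.

Consider the indices $m\ge k$ with $\varphi_m<\varphi_k+\pi$. They satisfy $m<j$ and $\tau_m\le1/16$, and their angles sum to at least $\pi$. The function $1/\theta-\cot\theta$ is increasing, so
$$1/\theta_m-1/\theta_k\le\cot\theta_m-\cot\theta_k\le\pi/16.$$
Hence $\theta_m\ge3\theta_k/4$. By (4.5), $\log(p_m/p_{m+1})\ge\frac78(1-\cos\theta_m)\ge\theta_m^2/3$. Summing gives $\log(p_k/p_j)\ge\pi\theta_k/4$, a contradiction.

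*Case (ii): $\varphi=\varphi_k>2L$.* Here $\delta_k+\delta_j\le C/\varphi$. By (4.3), (4.5) and Lemma 5, we have $p_m-p_{m+1}\ge c\theta_m\varphi^{-25/24}$ whenever $\varphi\le\varphi_m\le2\varphi$. Therefore
$$p_k-p_j\ge c\min\{l,\varphi\}\,\varphi^{-25/24}.\tag{4.13}$$
Together with (4.12), this forces $l\le\varphi^{1/12}$ for large $L$. If $\tau_k=\tau_j=0$, then $\delta_k+\delta_j\le C\varphi^{-4/3}$, which contradicts (4.12) and (4.13).

So $\tau_m>0$ for some $m\in\{k,j\}$. Then $\varphi_m>3L$ and $\operatorname{dist}(\varphi_m,Z)\ge\varphi_m^{-1/6}$. By (4.11), the other angle is $\varphi_m\pm2\pi l+O(1/\varphi)$. The amplitude of $z$ has derivative $O(\varphi^{-5/3})$, so
$$|z(\varphi_j)-z(\varphi_k)|=2\varphi_m^{-2/3}\,\big|\sin(\sqrt2\pi l)\big|\,\big|\cos\big(\sqrt2(\varphi_m\pm\pi l)\big)\big|+O(l\varphi^{-5/3}).$$
The sine factor is at least $c/l$, because $|2l^2-N^2|\ge1$ for every integer $N$. The zero of $t\mapsto\cos(\sqrt2(t\pm\pi l))$ nearest to $\varphi_m$ belongs to $Z$, so the cosine factor is at least $c\varphi^{-1/6}$. Thus
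$$|z(\varphi_j)-z(\varphi_k)|\ge c\varphi^{-2/3-1/12-1/6}=c\varphi^{-11/12}.$$
For large $L$ this exceeds $C/\varphi$, contradicting (4.12). □

*Proof of Theorem 2* Fix a large $L$; constants may now depend on it. Apply Lemma 4 with $a_k=b_k/4$ and $t_k=\omega^{-1}(1/\bar\varphi_k)$. Lemma 7 gives the disjointness. Condition (4.2) follows from (4.3), (4.8) and Lemma 5.

The resulting function has $g(X_k)=G_k$, so $x_k=X_k$ by Lemma 3. By (4.8) and Lemma 5, $\|G_k\|\ge cp_k\ge c$. Remark 3.1(2) then gives $\lim f_k>\min f$. Finally, $p_k\to p_\infty>0$, $\varphi_k\to\infty$, $\theta_k\to0$ and $z(\psi_k)\to0$. So the accumulation points form the planar circle of radius $p_\infty$. □

**Corollary 1** *Let $n\ge3$ and let $\omega_1,\omega_2$ be moduli. Consider functions and starting points satisfying Assumption I.*

*(i) Algorithm 1 converges for all $f$ such that $g$ has modulus $\omega_1$ if and only if $\omega_1$ is Osgood.*

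*(ii) It converges for all convex $f$ such that $g$ has modulus $\omega_1$ and $g^{-1}$ has modulus $\omega_2$ if and only if $\omega_1$ or $\omega_2$ is Osgood.*

*Proof* Combine Theorems 1 and 2. For (ii), note that if neither modulus is Osgood, then $\min\{\omega_1,\omega_2\}$ is a modulus that is not Osgood. □

*Remark 4.1* (1) Take $\omega(t)=t\log^2(1/t)$ near zero. This gives a single counterexample whose gradient and inverse gradient are locally Hölder continuous with every exponent below one. By Theorem 1, exponent one for either map rules out failure.

(2) The PRP method with exact steps converges on every convex function satisfying Assumption I, including these examples. Otherwise, Remark 3.1(3) would give $\beta_k^{PRP}\to0$, so $d_k$ would be bounded. Then $g_k^Td_k/\|d_k\|\le-c$, and uniform continuity of $g$ on $S$ would give $\Delta_k\ge c$. The roles of the two methods are thus the reverse of those in Powell's smooth nonconvex setting [14].

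## 5 Problems in two variables

The third dimension in Theorem 2 is necessary. In the plane, the gradient directions on successive windings drift out of alignment. Convexity then forces either a decrease of $f$ or an increase of another bounded monotone quantity.

**Theorem 3** *Let $f:\mathbb R^2\to\mathbb R$ be convex and satisfy Assumption I. If $g$ is locally Hölder continuous with some exponent $\mu\in(0,1]$, then Algorithm 1 converges.*

*Proof* Suppose not. Then $h_k\asymp1$, $r_k\asymp\sqrt{k+1}$ and $f_\infty:=\lim f_k>\min f$.

*Step 1: the iterates wind in one direction.* Put $\nu_k=h_kg_k$ and $\nu(\varphi)=(\cos\varphi,\sin\varphi)$, and let $J$ be the rotation by $\pi/2$. By (3.1), the angle $\theta_k$ between $u_{k-1}$ and $u_k$ is acute, with
$$\sin\theta_k=h_k/r_k.\tag{5.1}$$
Also $u_{k-1}=\pm r_{k-1}J\nu_k$. Since $\theta_k\to0$, and $\nu_{k+1}-\nu_k\to0$ by Remark 3.1(3), the sign is eventually constant. After a reflection we may take it to be positive. For large $k$, (3.1) then gives
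$$\nu_k=\nu(\varphi_k),\qquad\varphi_{k+1}=\varphi_k+\theta_k,\qquad s_{k-1}=\|s_{k-1}\|J\nu_k,$$
with $\varphi_k\asymp\sqrt k$.

For large $m$, let $I_m=\{k:4\pi m\le\varphi_k<4\pi(m+1)\}$. On $I_m$ we have $\theta_k\asymp1/m$ and $r_k\asymp m$. Let $\lambda_m$ be the value of $f_k$ at the first index of $I_m$, and put $\Lambda_m=\lambda_m-\lambda_{m+1}$. Lemma 2(i) with $\omega(t)=t^\mu$ gives
$$cm^{-C}\le\Lambda_m\le C.\tag{5.2}$$

*Step 2: a bounded monotone quantity.* All level sets of $f$ are compact, by convexity. For $\lambda>\min f$, let
$$H(\lambda,\varphi)=\max\{\nu(\varphi)^Tx:f(x)\le\lambda\}.$$
This function is concave and nondecreasing in $\lambda$. Its right derivative $w(\lambda,\varphi)$ with respect to $\lambda$ is nonincreasing in $\lambda$, and is uniformly bounded for $\lambda\ge f_\infty$. Put
$$V_m=\int_0^{2\pi}w(\lambda_m,\varphi)\,d\varphi,\qquad M_m=V_m-\lambda_m.$$
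Both sequences are nondecreasing and bounded.

Given a positive integer $K$, call $m$ *regular* if $\Lambda_{m'}\ge\Lambda_m/2$ whenever $|m'-m|\le K$. We will find $K$ and $\eta>0$ such that
$$M_{m+K+1}-M_{m-K}\ge\eta/m\qquad\text{for all large regular }m.\tag{5.3}$$

This yields a contradiction as follows. From an index that is not regular, we can move by at most $K$ and more than halve $\Lambda_m$. By (5.2), starting in $[T,2T]$, this process reaches a regular index after $O(\log T)$ moves. So for large $T$, the interval $[T,2T]$ contains at least $cT/(K\log T)$ disjoint intervals $[m-K,m+K+1]$ with $m$ regular. Then (5.3) gives $M_{2T}-M_T\ge c\eta/(K\log T)$. The sum over $T=2^j$ diverges, although $M_m$ is bounded.

It remains to prove (5.3). In what follows, $c$ and $C$ do not depend on $K$ or $m$. Let $m$ be large and regular, with $m\ge K$. Since we will take $\eta\le1/K$, we may assume that
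$$V_{m+K+1}-V_{m-K}\le\frac1{Km}.\tag{5.4}$$

*Step 3: gradient norms on successive windings are close.* For $\varphi=\varphi_k+t\theta_k$, with $k\in I_m$ and $0\le t<1$, define $\hat h(\varphi)=(1-t)h_k+th_{k+1}$. Write $\nu(\varphi)=a\nu_k+b\nu_{k+1}$, where
$$a=\frac{\sin((1-t)\theta_k)}{\sin\theta_k}\ge1-t,\qquad b=\frac{\sin(t\theta_k)}{\sin\theta_k}\ge t.$$
Then $\tilde h(\varphi):=ah_k+bh_{k+1}=\hat h(\varphi)+O(m^{-2})$.

For any $x,x'$, convexity and $\nu_{k+1}^Ts_k=0$ give
$$\nu_k^T(x'-x_k)\le h_k(f(x')-f_k),\qquad\nu_{k+1}^T(x-x_k)\le h_{k+1}(f(x)-f_k+\Delta_k).$$
Combining these, we obtain
$$\nu(\varphi)^T(x-x_k)\le a\nu_k^T(x-x')+ah_k\big(f(x')-f(x)\big)+\tilde h(\varphi)\big(f(x)-f_k\big)+C\Delta_k.\tag{5.5}$$
Taking $x'=x$ shows that
$$H(\lambda,\varphi)\le H(f_k,\varphi)+\tilde h(\varphi)(\lambda-f_k)+C\Delta_k.$$
Since $m$ is regular, both $\lambda_{m-K}$ and $\lambda_{m+K+1}$ are at distance at least $K\Lambda_m/2$ from $f_k$. Concavity of $H$ therefore yields
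$$w(\lambda_{m-K},\varphi)-\frac{C\Delta_k}{K\Lambda_m}\le\tilde h(\varphi)\le w(\lambda_{m+K+1},\varphi)+\frac{C\Delta_k}{K\Lambda_m}.$$
Apply this at $\varphi$ and at $\varphi+2\pi$, and integrate. By (5.4) and $\sum_{k\in I_m}\theta_k\Delta_k\le C\Lambda_m/m$,
$$\int_{4\pi m+1}^{4\pi m+5}\big|\hat h(\varphi+2\pi)-\hat h(\varphi)\big|\,d\varphi\le\frac C{Km}.\tag{5.6}$$

Let $\mathcal J$ be the set of indices $j$ with $\psi_j:=\varphi_j-2\pi\in[4\pi m+2,4\pi m+4]$. These indices are consecutive, and $|\mathcal J|\asymp m$. For $j\in\mathcal J$, write $\psi_j=\varphi_i+t_j\theta_i$ with $i=i(j)$ and $0\le t_j<1$. Each $i$ occurs a bounded number of times.

Put $e_j=h_j-\hat h(\psi_j)$. This is the value at $\psi_j$ of the function $\hat h(\cdot+2\pi)-\hat h$. That function is affine on a subinterval of $[\psi_{j-1},\psi_{j+1}]$ which has length at least $c/m$ and has $\psi_j$ as an endpoint. So $|e_j|$ is at most $Cm$ times the integral of its absolute value over that subinterval. By (5.6),
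$$\sum_{j\in\mathcal J}|e_j|\le C/K.\tag{5.7}$$

*Step 4: the gradient directions drift out of alignment.* Let $\kappa$ be the piecewise linear function with $\kappa(\varphi_k)=k$, and put
$$A_j=j-\kappa(\psi_j)=j-i-t_j.$$
The slopes of $\kappa$ in this range are $\asymp m$, and
$$\kappa\big(\psi_j+(1-t_j)\theta_i+t_j\theta_{i+1}\big)=\kappa(\psi_j)+1.$$
Hence $A_{j+1}-A_j$ is a factor $\asymp m$ times
$$(1-t_j)\theta_i+t_j\theta_{i+1}-\theta_j=h_j\Big(\frac1{r_i}-\frac1{r_j}\Big)-\frac{e_j}{r_i}+O(m^{-3}),$$
where we used (5.1). Since $r_j^2-r_i^2\asymp j-i\asymp m$, the first term on the right is $\asymp m^{-2}$. Thus
$$A_{j+1}-A_j=v_j+O(|e_j|),\qquad v_j\asymp1/m.$$

By (5.7), $A_j$ differs by at most $C/K$ from an increasing sequence with increments $v_j$. As $j$ runs through $\mathcal J$, that sequence crosses an interval of some fixed length $c_1\in(0,\frac12]$. Such an interval contains a subinterval of length $c_1/4$ at distance at least $c_1/4$ from the integers. Fix $K$ with $C/K\le c_1/8$. We obtain a set $\mathcal J'\subset\mathcal J$ of at least $cm$ consecutive indices on which
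$$c_1/8\le t_j\le1-c_1/8.\tag{5.8}$$
Along $\mathcal J'$, the gradient turns by an angle between $c$ and $2$. Since $\|g_k\|\ge c$ and $g$ is uniformly continuous on $S$,
$$\sum_{j\in\mathcal J'}\|s_{j-1}\|\ge c.\tag{5.9}$$

*Step 5: misalignment forces a decrease.* For $j\in\mathcal J'$, use (5.5) with $k=i$, $\varphi=\psi_j$, $x=x_j$ and $x'=x_{j-1}$. By convexity, its left side is at least $h_j(f_j-f_i)$. Also $\nu_i^Ts_{j-1}=-\|s_{j-1}\|\sin(t_j\theta_i)$. Therefore
$$(1-t_j)\sin(t_j\theta_i)\,\|s_{j-1}\|\le\big(h_j-\tilde h(\psi_j)\big)(f_i-f_j)+C(\Delta_{j-1}+\Delta_i).$$
Sum over $\mathcal J'$. By (5.8) and (5.9), the left side sums to at least $c/m$. By (5.7) and $0\le f_i-f_j\le\Lambda_m$, the right side sums to at most $C\Lambda_m$. Hence $\Lambda_m\ge c/m$, which proves (5.3). □

## 6 Conclusion

For the FR method with exact line search, and hence for the DY and CD methods with exact line search, gradient Lipschitz continuity cannot be replaced by continuity or Hölder continuity, even for strictly convex functions. In dimension at least three, and with a bounded level set, the exact requirement on a modulus of the gradient is Osgood's condition. For convex functions, the condition may be placed on the inverse gradient instead. For convex functions of two variables, every positive Hölder exponent suffices.

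Some cases are not settled here. The proof of Theorem 3 uses Hölder continuity only in (5.2), and we do not know whether the theorem holds for every continuously differentiable convex function of two variables. We have not proved that Osgood's condition is necessary for nonconvex functions of two variables. Finally, exact steps need not satisfy the sufficient decrease condition, so Theorem 2 makes no claim about Wolfe line searches.
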